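# Minimax recovery of sets with smoothly parametrised boundaries in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the optimal rate of convergence for sets in a Dudley class is attained by an estimator computable in polynomial time, for every fixed dimension $N\ge2$ and smoothness $\gamma\ge1$. No logarithmic factor is lost, and the boundary may have cusps and arbitrarily many self-intersections. The result holds for noisy binary pictures with uniform random design. Under restrictions on the volume of the set, it also holds for two-level densities, including support estimation. The degree of the polynomial depends on $N$ and $\gamma$ and is large.

**1. Introduction.** Mammen and Tsybakov (1995) determined how accurately a region in $[0,1]^N$ can be estimated when its boundary is parametrised by a $C^\gamma$ map of the sphere. With $n$ observations and contrast $a_n$, the optimal rate is $(na_n^2)^{-\gamma/(\gamma+N-1)}$. Their estimator searches a net of exponential size. Their Remark 3 leaves open whether an optimal estimator can be computed efficiently when $\gamma>1$.

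Computable estimators are known under stronger assumptions on the shape. Korostelev and Tsybakov (1993) treat boundary fragments and star-shaped planar sets. The dyadic partitions of Donoho (1999) and Binev, Cohen, Dahmen and DeVore (2014) allow one simple cut in each cube, which suits a boundary with locally one sheet. Plain dyadic trees [Scott and Nowak (2006)] apply to all Dudley sets, but give the exponent $1/N$. Kim and Ohn (2026) obtain the optimal exponent for finite intersections of planar fragments by neural networks, with a logarithmic factor and without a bound on training time. We know of no published polynomial-time estimator with the optimal exponent on a full Dudley class with $\gamma>1$.

We construct one that attains the exact rate in all the cases covered by Theorem 4.1 of Mammen and Tsybakov. We also give a version that does not use $a_n$, a point they raise for the density model. This version requires $na_n^2\ge\log n$ and, in the density model, a volume bounded away from 0 and 1.

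The difficulty is that many sheets can pass through a small region. The curve $k^{-\gamma}(\sin kt,\sin(k+1)t)$ has bounded $C^\gamma$ norm and encloses about $k^2$ cells. For $k^2\asymp(na_n^2)^{1/(\gamma+1)}$, their total area has the order of the minimax risk, and their number has the order of the number of parameters one can afford. A method that colours cells separately therefore needs a count of the cells that is sharp up to a constant. We obtain it from a Bézout inequality for $C^\gamma$ maps (Lemma A.1).

Several tools come from earlier work. We use the polynomial partitions of Guth (2015), with a descent in dimension in the spirit of Agarwal, Matoušek and Sharir (2013). Charging cells to the vertices they contain is a device of Chazelle (1993). The estimator combines greedy approximation [Barron, Cohen, Dahmen and DeVore (2008)], tree coding [Cohen, Dahmen, Daubechies and DeVore (2001)] and blocks of logarithmic size [Cai (1999)].

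**2. Smoothness classes of regions and simple sets.** Let $N\ge2$ and $\gamma\ge1$, and put
$$d=N-1,\qquad \beta=d/(\gamma+d).$$
For integer $\gamma$, the notation $C^\gamma$ means that the derivatives of order $\gamma-1$ are Lipschitz. For $g:S^d\to[0,1]^N$, let $G(g)$ consist of the range of $g$ and the points around which $g$ has nonzero winding number. By Hopf's theorem this is the homotopy condition of Dudley (1974). The class $\mathscr G_{\gamma,L}$ consists of the sets $G(g)$ for which $g$ has $C^\gamma$ norm at most $L$ in a fixed finite atlas.

Composition with a smooth map of degree one from the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ onto $S^d$ changes neither the range nor the winding numbers. We therefore take $g$ to be defined on $\mathbb T^d$.

We write $|A|$ for Lebesgue measure and $d_1(A,B)=|A\Delta B|$. The letters $C,c$ denote positive constants. When they occur as exponents, they do not depend on $L$.

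A set is *$b$-simple* if it is a Boolean combination of at most $b$ sets $\{P>0\}$, where the $P$ are polynomials of degree at most $b$. A map is $b$-simple if its graph is. We say *simple* when $b$ depends only on $N$ and $\gamma$. We use the following facts.

(F1) Projections and connected components of simple sets are simple, and a simple set has a cylindrical decomposition into boundedly many simple $C^1$ cells. Given $k$ simple sets, $\mathbb R^N$ splits into $Ck^C$ connected simple sets, each contained in or disjoint from each given set [Chazelle, Edelsbrunner, Guibas and Sharir (1991)].

(F2) The zero set of a polynomial of degree $r\ge1$ on $\mathbb R^k$ has at most $Cr^k$ components, and so does its complement [Basu, Pollack and Roy (2006)].

(F3) If a cube in $\mathbb R^k$ is cut into $r^k$ equal cubes, the boundary of a simple set meets at most $Cr^{k-1}$ of them [Yomdin and Comte (2004)].

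(F4) For a nonzero polynomial $P$ of degree at most $\ell$ on the unit cube, $|\{|P|\le y\max|P|\}|\le Cy^{1/\ell}$ [Brudnyi and Ganzburg (1973)].

**3. Statistical models.** Let $G\in\mathscr G_{\gamma,L}$ and $0<a_n\le1/2$.

MODEL 1 (Edge estimation). The points $X_1,\dots,X_n$ are independent and uniform on $[0,1]^N$. They are observed together with $Y_i=(2I(X_i\in G)-1)\xi_i$. The signs $\xi_i$ are independent of each other and of the points, and $P(\xi_i=1)=1/2+a_n$.

MODEL 2. The points $X_1,\dots,X_n$ are independent, with a density $f_G$ on $[0,1]^N$ proportional to $1/2+a_n$ on $G$ and to $1/2-a_n$ elsewhere. The case $a_n=1/2$ is support estimation.

Fix $\lambda_0>0$. We consider four cases:

(i) Model 1;

(ii) Model 2 with $a_n=1/2$ and $|G|\ge\lambda_0$;

(iii) Model 2 with $a_n\le1/4$ and $|G|\le1-\lambda_0$;

(iv) Model 2 with $\lambda_0\le|G|\le1-\lambda_0$.

Define the score of a function $\phi$ by
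$$\Gamma_n(\phi)=\frac1n\sum_iY_i\phi(X_i)\quad\text{(Model 1)},\qquad \Gamma_n(\phi)=\frac1n\sum_i\phi(X_i)-l_n\int\phi\quad\text{(Model 2)}.$$
The level $l_n$ equals $1/2$, $1+\lambda_0a_n$ and $1$ in cases (ii), (iii) and (iv), respectively. In all cases the design density is bounded, and direct calculation gives
$$E_G\Gamma_n(\phi)=\int\phi\,\eta_G,\qquad ca_n\le(2\cdot1_G-1)\eta_G\le Ca_n.\tag{3.1}$$
Fix $c'>0$. By Bernstein's inequality, if $|\phi|\le2$, then with probability at least $1-2e^{-y}$,
$$|\Gamma_n(\phi)-E_G\Gamma_n(\phi)|\le c'a_n\|\phi\|_1+Cy/(na_n).\tag{3.2}$$

**4. Upper risk bounds.**

THEOREM 4.1. *Let $N\ge2$, $\gamma\ge1$ and $na_n^2\ge1$. In each of the cases* (i)–(iv) *there is an estimator $\hat G_n$ such that, for every $q>0$ and all $G\in\mathscr G_{\gamma,L}$ allowed in that case,*
$$E_G\,d_1^q(\hat G_n,G)\le C\,(na_n^2)^{-q\gamma/(\gamma+N-1)}.\tag{4.1}$$
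*Here $C$ depends only on $q,N,\gamma,L$ and $\lambda_0$. The estimator is computable in $O(n^{C'})$ arithmetic operations, where $C'$ depends only on $N$ and $\gamma$.*

By Theorem 5.1 of Mammen and Tsybakov (1995), this rate is optimal on $\mathscr G_{\gamma,L}$.

THEOREM 4.2. *In cases* (i) *and* (iv), *for every integer $b$ there is a polynomial-time estimator that uses none of $a_n,\gamma,L,\lambda_0$ and has the following property. If $na_n^2\ge\log n$, it satisfies* (4.1), *with $C$ depending also on $b$, for every $L$ and every $\gamma$ with $b_0(N,\gamma)\le b$. Here $b_0$ is the constant of Theorem 5.1 below.*

We now define the estimators. Consider a finite rooted tree whose nodes are sets, each contained in its parent. For $v>0$ its *$v$-length* is
$$\sum_{A\ne\text{root}}\log_2\big(2+|\text{parent of }A|/v\big).$$

Cut $[0,1]^N$ into pixels of side $n^{-2}$, and let $A^\square$ be the union of the pixels with centre in $A$. Fix $b\ge b_0$. For a union of pixels $E$ and $1/n\le v\le1$, we construct a *menu* of at most $(2+|E|/v)^C$ unions of pixels. For every $b$-simple $A$, it contains a set $\tilde A$ with
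$$\tilde A\subset A^\square\cap E,\qquad |(A^\square\cap E)\setminus\tilde A|\le bv.\tag{4.2}$$

To do so, identify the polynomials of degree at most $b$ with $\mathbb R^D$. Each pixel centre $x\in E$ gives a hyperplane $\{P:P(x)=0\}$. Let $r=1+\lceil|E|/v\rceil$. By Chazelle (1993), one can compute in polynomial time $Cr^D$ possibly unbounded simplices covering $\mathbb R^D$, such that the interior of each meets at most a fraction $1/r$ of the hyperplanes.

For each choice of $b$ simplices and a Boolean formula, the menu contains one set. It consists of the pixels of $E$ whose hyperplanes miss all $b$ interiors and whose resulting signs satisfy the formula. The polynomials defining $A$ can be moved into interiors of simplices without changing $A^\square$, so (4.2) holds.

Let $M\ge1$ be an integer with $2^M\le n$. For $v\in\{1,2^{-1},\dots,2^{-M}\}$, consider the trees with root $[0,1]^N$ and $v$-length at most $16M$ in which every other node belongs to the menu of its parent. The dictionary $\mathscr D_M$ consists of all unions of nodes of one such tree, including the empty union.

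Start from $H_0=\varnothing$. Let $H_{t+1}$ maximise $\Gamma_n(1_H)$ over the sets
$$H=H_t\cup B\quad\text{and}\quad H=H_t\setminus B,\qquad B\in\mathscr D_M.$$
For Theorem 4.1 take $\hat G_n=H_T$, where
$$M=\lceil\log_2(2na_n^2)\rceil,\qquad T=\lceil C_*2^{M\beta}/M\rceil\tag{4.3}$$
and $C_*$ is a large constant. For Theorem 4.2, compute $H_T$ from half of the sample, for all admissible $M$ and all powers of two $T\le n$. Then select the candidate with the largest score on the other half.

REMARK 1. The exponent of the running time is very large, so the theorems do not give a practical procedure. The estimate is a union of pixels and need not belong to $\mathscr G_{\gamma,L}$.

REMARK 2. Locating one small cell in the whole picture takes about $\log n$ bits. A method that adds one cell at a time would pay this factor. An element of $\mathscr D_M$ can contain many neighbouring cells, which share the cost of their location.

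PROOF OF THEOREM 4.1. We may assume that $n$ is large. A tree used in $\mathscr D_M$ has at most $16M$ nodes besides the root. Each node is specified by a number of bits proportional to its contribution to the length. Hence $\mathscr D_M$ can be listed from $2^{CM}\le n^C$ bit strings, which proves the claim on running time.

Fix $0\le i\le M$, and take the description of $G$ given by Theorem 5.1 below for $v=2^{-i}$. Each edge contributes at most $2M$ to its length. Repeatedly removing branches at a lowest node whose subtree has length at least $2M$ divides the edges into subtrees of length at most $6M$. All but one have length at least $2M$.

Attach the top of each subtree directly to $[0,1]^N$. Working downwards, replace its nodes by menu sets as in (4.2). By (F3), $|A\Delta A^\square|\le v$ for every node $A$. So the length at most doubles, and is at most $16M$.

In each subtree take the union of the replaced black nodes below its top, and likewise of the white nodes. This gives at most $m_i=C(1+2^{i\beta}/M)$ coloured elements of $\mathscr D_M$. Every point lies in at most two of them. The replacements affect a measure at most $Cv$ for each node. Hence, outside a set of measure $C2^{-i(1-\beta)}$, every point lies in at least one of these elements, and only in elements of its own colour.

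For a set $H$, let $\phi_{H,i}$ be the sum of $1_{H\cup B}-1_H$ over the black elements $B$ and of $1_{H\setminus B}-1_H$ over the white ones. Then $|\phi_{H,i}|\le2$. Outside the exceptional set, $\phi_{H,i}$ equals once or twice $1_G-1_H$.

At most $2^{CTM}$ sets $H$ can be reached in $T$ steps. Apply (3.1) and (3.2), with $c'$ small, to all the functions $1_G-1_H$ and $\phi_{H,i}$. Put
$$\Delta(H)=\Gamma_n(1_G-1_H),\qquad u_i=a_n2^{-i(1-\beta)}+\frac{TM+y}{na_n}.$$
With probability at least $1-e^{-y}$, for all these $H$ and $i$,
$$ca_nd_1(H,G)-Cu_M\le\Delta(H)\le Ca_nd_1(H,G)+Cu_M,\tag{4.4}$$
$$\Gamma_n(\phi_{H,i})\ge ca_nd_1(H,G)-Cu_i.\tag{4.5}$$

The left side of (4.5) is the sum of the gains of at most $m_i$ permitted moves. So there is a constant $C''$ such that
$$\Delta(H_t)>C''u_i\quad\text{implies}\quad\Delta(H_{t+1})\le(1-c/m_i)\Delta(H_t).$$
Moreover, $\Delta(H_t)$ is nonincreasing, $\Delta(H_0)\le C''u_0$ if $C''$ is large, and $u_{i-1}\le2u_i$. Thus $Cm_i$ steps lead from the level $C''u_{i-1}$ to the level $C''u_i$.

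Since $\sum_{i\le M}m_i\le C2^{M\beta}/M$, we get $\Delta(H_T)\le C''u_M$ when $C_*$ is large. By (4.3) and (4.4),
$$d_1(H_T,G)\le C(na_n^2)^{\beta-1}+Cy/(na_n^2).$$
Integration over $y$ gives (4.1). $\square$

PROOF OF THEOREM 4.2. There are at most $C\log^2n$ candidates. By the preceding proof, which allows $T$ to be doubled, one of them satisfies (4.1). Apply (3.1) and (3.2) to the second half of the sample. With probability at least $1-e^{-y}$, the error of the selected set is at most $C$ times the smallest error, plus $C(\log\log n+y)/(na_n^2)$. Finally, $\log\log n\le C(na_n^2)^\beta$. $\square$

**5. Short descriptions of regions.** A *description* is a tree as in Section 4 with root $[0,1]^N$, in which some nodes other than the root are coloured black or white. Each point may lie in at most two coloured nodes. Regard $G$ as black and its complement as white. The *error* of the description is the measure of the set of points that lie in no coloured node or in a node of the wrong colour.

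THEOREM 5.1. *There is $b_0=b_0(N,\gamma)$ with the following property. For $0<v\le1$, every $G\in\mathscr G_{\gamma,L}$ has a description by $b_0$-simple sets with $v$-length at most $Cv^{-\beta}$ and error at most $Cv^{1-\beta}$.*

From now on length means $v$-length, and
$$h=v^{1/(\gamma+d)},\qquad m=v^{-\beta}=h^{-d},\qquad mv=h^\gamma.$$
A *$u$-cube* is a dyadic cube of side $u$. A *sheared box* is a set $\{x:\pi x\in Q,\ |x_e-P(\pi x)|\le y\}$. Here $\pi$ omits the coordinate $e$, $Q$ is a cube, and $P$ is a polynomial of degree at most $\gamma$. A set is *free* for $g$ if it is connected and misses the range of $g$.

Let $\gamma>1$ and $\kappa=1/(\gamma-1)$. Let $\mathcal J(t_1,\dots,t_N)$ be the absolute Jacobian determinant of the map
$$(t_1,\dots,t_N)\mapsto\big(g(t_2)-g(t_1),\dots,g(t_N)-g(t_1)\big),$$
which has $Nd$ variables and $Nd$ components. Define two measures by
$$\nu_g(A)=\sum_{g(t_1)=\dots=g(t_N)\in A}\mathcal J(t_1,\dots,t_N)^\kappa,\qquad \omega_g(A)=|g^{-1}(A)|+\nu_g(A).$$
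By Lemma A.1, the total mass of $\omega_g$ is bounded in terms of the $C^\gamma$ norm of $g$.

The next proposition is proved in Section 6. It turns bounds that lose a factor $S^\varepsilon$ into bounds that lose only a constant.

PROPOSITION 5.2. *Let $\gamma>1$. There is $\varepsilon\in(0,1/2)$, depending only on $N$ and $\gamma$, such that the following holds for fixed $b,\ell,C'$ and all large $S$.*

*Let $\delta=Sh$ be a power of two. Let $g$ be $C^1$, and polynomial of degree at most $\ell$ on each $\delta$-cube. Consider disjoint $b$-simple sets $W$, each contained in a sheared box of volume at most $S^{C'}v$. Let $k_W$ be the number of $\delta$-cubes whose images meet $W$, and assume that*
$$\sum_W(1+k_W)\le S^\varepsilon\delta^{-d},\qquad\sum_Wk_W^\gamma|W|\le S^\varepsilon\delta^\gamma.\tag{5.1}$$
*Put $\chi=S^{-\varepsilon}+\omega_g(\bigcup W)$. Then there are trees with roots $W$ and total length at most $Cm\chi$, in which pairwise disjoint free nodes cover $\bigcup W$ up to measure $Cmv\chi$. All nodes are $b'$-simple, with $b'=b'(N,\gamma,b,\ell)$.*

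PROOF OF THEOREM 5.1. Let $G=G(g)$, and let $\Sigma$ be the range of $g$. We may assume that $v$ is small.

If $\gamma=1$, split every dyadic cube that meets $\Sigma$ until the side is below $h$, and colour the cubes that miss $\Sigma$. At most $Cu^{-d}$ cubes of side $u$ are split, and the theorem follows. So let $\gamma>1$, and put $\gamma_*=\min(\gamma,2)$.

*Step 1: Slabs.* For a $u$-cube $Q$ of the torus, let $P_Q$ be the Taylor polynomial of $g$ at its centre. Let $\Theta_Q$ be the $Cu^\gamma$-neighbourhood of $P_Q(3Q)$ in $[0,1]^N$. For $C$ large, this slab contains the slabs of the children of $Q$ and the $u^\gamma$-neighbourhood of $g(3Q)$. Also $|\Theta_Q|\le Cu^{d+\gamma}$.

We put all slabs with $u\ge h$ into the tree, uncoloured. Their length is at most
$$C\sum_{u\ge h}u^{-d}\log(2u/h)\le Cm.$$
Let $\Sigma_u$ be the union of the slabs of the $u$-cubes.

*Step 2: Zones.* We use the numbers $K_j=2^j$ for $j_0\le j\le J+1$, where $J$ is the largest integer with $K_J\le h^{-c_0}$. The constants are fixed in the following order.

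First come the exponents $C_0,c_1,C_1,C_2$ below. Then $c_0$ is taken so small that the finitely many inequalities of the form $K_j^Ch^c\le1$ used below hold. Next comes the number $\varepsilon'$ of Step 7. Last, $j_0$ is taken large, so that constant factors are absorbed by powers of $K_j$. Of these constants, only $j_0$ depends on $L$.

Put $\rho_j=K_j^{-C_0}$, where the integer $C_0$ satisfies $(K_j^2\rho_j)^{\gamma_*-1}\le K_j^{-2}$. We drop the index $j$ when it is fixed.

Let $Z(y)$ be the image of the set where the least singular value of $Dg$ is at most $1/y$. Let $1\le y\le K$ and $w\le\rho$. If a cube of side $yw$ contains such a point, its image lies within $Cw$ of a $(d-1)$-dimensional disc of radius $Cyw$. Hence $Z(y)$ is covered by $Cw^{-d}/y$ balls of radius $w$.

For $j_0<j\le J$, let $\mathcal X_j$ be the union of the $\rho$-cubes of $[0,1]^N$ within $10N\rho$ of $Z(K)$. There are at most $C\rho^{-d}/K$ of them.

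The parameters with least singular value above $1/y$ are covered by $Cy^C$ cubes on which $|g(s)-g(t)|\ge|s-t|/(2y)$. In each such cube, the parameters mapped within $\rho$ of a given $\rho$-cube have diameter at most $Cy\rho$. Taking $y$ to be a small power of $K$, we obtain
$$|\{x\in\mathcal X_j:\operatorname{dist}(x,\Sigma)\le w\}|\le Cw(1/y+y^C/K)\le CwK^{-c_1}.\tag{5.2}$$
The last bound also holds for $\mathcal X_{j_0}=[0,1]^N$, with a larger constant.

The sets $\mathcal X_j$ decrease. Define the zones $\Omega_j=\mathcal X_{j-1}\setminus\mathcal X_j$ for $j_0<j\le J$, and $\Omega_{J+1}=\mathcal X_J$. Zones whose indices differ by at least two are at distance at least $\rho_J$.

*Step 3: Splines.* Choose $S_j\asymp K_j^{c_1/(2\gamma)}$ so that $\delta_j=S_jh$ is a power of two. Glue the Taylor polynomials of the $\delta_j$-cubes by a partition of unity consisting of tensor B-splines of degree $\lceil\gamma\rceil+1$. The resulting map $g_j$ is polynomial of bounded degree on each $\delta_j$-cube and has bounded $C^\gamma$ norm. Moreover, $\|D^i(g_j-g)\|\le C\delta_j^{\gamma-i}$ for $i<\gamma$.

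By linear homotopy, $G(g_j)$ and $G$ differ only within $C\delta_j^\gamma$ of $\Sigma$. So (5.2) gives
$$|(G(g_j)\Delta G)\cap\Omega_j|\le CmvS_j^{-\gamma}.\tag{5.3}$$

We also have
$$\sum_j\omega_{g_j}(\Omega_j)\le C.\tag{5.4}$$
Indeed, take smooth functions $\theta_j$ equal to 1 near $g_j^{-1}(\Omega_j)$ and supported within $\delta_j$ of this set, with $\|D^i\theta_j\|\le C\delta_j^{-i}$. For $j$ of one parity the supports are disjoint. The map $g+\sum\theta_j(g_j-g)$, summed over these $j$, has bounded $C^\gamma$ norm and equals $g_j$ near $g_j^{-1}(\Omega_j)$. Lemma A.1, used once for each parity, gives (5.4).

In Steps 4–7 we fix $j\le J$ and write $\bar g=g_j$.

*Step 4: Sheets.* Let $B\subset\Omega_j$ be a $\rho$-cube. On $\bar g^{-1}(3B)$ the least singular value of $D\bar g$ exceeds $1/(2K)$. Take a maximal $K^2\rho$-separated subset $\{t_i\}$ of $\bar g^{-1}(3B)$. It has at most $\rho^{-d}$ points.

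Let $D_i$ be the ball of radius $K^2\rho$ about $t_i$, and let $A_i=D\bar g(t_i)$. Then
$$\|D\bar g-A_i\|\le CK^{-2}\quad\text{on }D_i.\tag{5.5}$$
Thus the *sheet* $\bar g(D_i)$ is a graph with Lipschitz constant $C/K$ over the hyperplane $A_i\mathbb R^d$.

Call a coordinate $e$ *admissible* for the sheet if the unit normal of this hyperplane has $e$th component at least $1/(2\sqrt N)$ in modulus. Let $\pi$ omit such a coordinate. By (5.5), $\pi\bar g$ is injective on $D_i$, its inverse $\varphi_i$ is defined on $\pi(3B)$, and
$$\tfrac12|(\pi A_i)^{-1}(x-x')|\le|\varphi_i(x)-\varphi_i(x')|\le2|(\pi A_i)^{-1}(x-x')|.\tag{5.6}$$
The values of $\varphi_i$ lie within $CK\rho$ of $t_i$, so no $\rho$-cube meets the ranges of two different $\varphi_i$. The sheet is the graph of $f_i=\bar g_e\circ\varphi_i$. This function has bounded gradient and $C^\gamma$ norm at most $K^C$.

*Step 5: Points far from $\Sigma$.* Let $\zeta\asymp K^{C_1}h$ be a power of two, and let $\zeta\le u<\rho$. A $u$-cube in $B$ meets at most $K^C$ slabs of $u$-cubes and $2u$-cubes. For $u>\rho/K$ this is trivial. For smaller $u$ it follows from (5.5), since the parameters in $D_i$ mapped within $Cu$ of the cube have diameter at most $CKu$.

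Use (F1) to cut $B\setminus\Sigma_\rho$ into connected simple sets, and attach them to the root. In each $u$-cube, cut $\Sigma_{2u}\setminus\Sigma_u$ in the same way, and attach each piece to the slab of a $2u$-cube that contains it. All these sets are free for $g$, and we colour them according to $G$. They form a partition of $\Omega_j\setminus\Sigma_\zeta$.

At most $Cu^{-d}$ $u$-cubes meet $\Sigma_{2u}$. So the added length is at most
$$K^C\log(2/v)+K^C\zeta^{-d}\log(2\zeta/h),$$
with exponents independent of $C_1$. Choose $C_1$ so large that this is at most $m/K$ and that $\zeta/\delta\ge\rho^{-3d}$.

*Step 6: Clusters.* It remains to cover $\Sigma_\zeta\cap B'$ for the $\zeta$-cubes $B'\subset B$. This set has measure at most $K^C\zeta^{d+\gamma}$. Call a sheet within distance $\zeta$ of $B'$ a sheet of $B'$.

Discard $B'$ if the unit normals of two of its sheets differ, up to sign, by more than $1/(2\sqrt N)$. By Step 4, the points within $C\zeta$ of two such sheets are determined up to $C\zeta$ by their projection on a $(d-1)$-plane. So at most $K^C\zeta^{1-d}$ cubes are discarded. For each remaining $B'$, fix a coordinate $e$ that is admissible for all its sheets.

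Let $r=K^{C_2}$, with $C_2$ an integer. Choose $w=K^C(r\zeta)^\gamma$ so that each $f_i$ is within $w/8$ of its Taylor polynomials on cubes of side $r\zeta$, and so that $\Sigma_\zeta\cap B'$ is within vertical distance $w$ of the sheets of $B'$. Let $x_0$ be the centre of $\pi B'$. Discard $B'$ unless all pairs of its sheets satisfy
$$\operatorname{osc}_{\pi B'}(f_i-f_{i'})\le w+\tfrac1{20}\rho^d\,|f_i(x_0)-f_{i'}(x_0)|.\tag{5.7}$$

To count the failures, let $P$ be the Taylor polynomial of $f_i-f_{i'}$ on the $r\zeta$-cube containing $\pi B'$. Its oscillation on $\pi B'$ is at most $C\max|P|/r$, the maximum being taken over the larger cube. If (5.7) fails, then $P\ne0$ and $|P|\le C\max|P|/(r\rho^d)$ on $\pi B'$. By (F4), at most $K^Cr^{-1/\gamma}\zeta^{-d}$ cubes $B'$ fail.

The measure lost in both discards is at most $K^C\zeta^\gamma(\zeta+r^{-1/\gamma})$, with an exponent independent of $C_2$. Choose $C_2$ so that this is at most $mv/K$.

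In each remaining $B'$, order the values $f_i(x_0)$ and divide the sheets into *clusters* at the gaps larger than $20w$. By (5.7), differences within a cluster have oscillation at most $2w$. Let $f_-$ and $f_+$ be the lowest and highest members of a cluster at $x_0$, and let $P$ be the Taylor polynomial of $f_-$ there. Assign to the cluster the sheared box
$$\pi x\in\pi B',\qquad -4w\le x_e-P(\pi x)\le f_+(x_0)-f_-(x_0)+4w.$$

This box contains the vertical $w$-neighbourhoods of the sheets of the cluster, and it lies between $f_--5w$ and $f_++7w$. By (5.7), the lowest member of the next cluster stays more than $18w$ above $f_+$. Hence the boxes are disjoint and cover $\Sigma_\zeta\cap B'$.

Each box has volume at most $K^Cv$. It lies within $K^C\zeta^\gamma$ of the image of a parameter set of diameter $CK\zeta$. So its part in $B'$ is contained in a slab $\Theta_Q$ of volume at most $K^Cv$.

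*Step 7: Partition of the boxes.* Lemma A.3 loses a small power of the ratio of scales. We can afford a small power of $K$, but not of $1/h$. We therefore construct a horizontal partition at scale $\rho$ and copy it to scale $\zeta$.

For each coordinate $e$, apply Lemma A.3 with exponent $\varepsilon'$ and $R=1/\rho$ to the single map $(\pi\bar g,0)$ and the set $[0,1]^d\times\{0\}$. Intersect the resulting sets with the $\rho$-cubes. The image of a $\rho$-cube meets only boundedly many of these. We obtain a partition of $[0,1]^d$ into at most $K^C$ simple sets $U$, each inside a $\rho$-cube, with
$$\sum k_U\le C\rho^{-d-\varepsilon'},\qquad\sum k_U^\gamma|U|\le C\rho^{-\varepsilon'}.\tag{5.8}$$
Here $k_U$ counts the $\rho$-cubes whose images under $\pi\bar g$ meet $U$.

For $U\subset\pi B$, let $U'$ be its image under the homothety from $\pi B$ onto $\pi B'$. Let $E$ be the intersection of $B'$, $\pi^{-1}U'$ and the box of a cluster. Let $k_E\ge1$ count the $\zeta$-cubes that meet $\varphi_i(U')$ for some $i$ in the cluster. These include all $\zeta$-cubes whose images meet $E$.

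By (5.6), $\varphi_i(U')$ is the image of $\varphi_i(U)$ under a map with Lipschitz constant $4\zeta/\rho$. So the number of $\zeta$-cubes meeting the first set is at most $C$ times the number of $\rho$-cubes meeting the second. A sheet belongs to boundedly many $B'$ with a given projection, and a $\rho$-cube of the torus is counted for boundedly many $B$. Therefore, for fixed $e$, $U$ and $\pi B'$, the sum of $k_E$ over all $B$, $B'$ and clusters is at most $Ck_U$.

Let $E^\circ$ be the image of $E$ under the shear $x_e\mapsto x_e-P(\pi x)$. The gradient of $P$ is bounded within $C\zeta$ of $x_0$. Hence the sheared map, restricted to the $k_E$ cubes and rescaled to $[0,1]^d$, satisfies the assumption of Lemma A.3 with $L'=C\zeta^\gamma$. By (F3), the quantity $\mathcal A$ of that lemma satisfies
$$\mathcal A_{L'}(E^\circ)\le C|U'|+K^C\zeta^{d-1+\gamma}.$$
Each $\rho$-cube of $[0,1]^d$ contains $(\rho/\zeta)^d$ projections $\pi B'$. So (5.8) gives
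$$\sum k_E\le C\rho^{-\varepsilon'}\zeta^{-d},\qquad\sum k_E^\gamma\mathcal A_{L'}(E^\circ)\le C\rho^{-\varepsilon'}.\tag{5.9}$$

Apply Lemma A.3 to each $E^\circ$ with $R=\zeta/\delta$. This is allowed since $k_E\le C\rho^{-d}$. Undo the shear and intersect with $E$. By (5.9), the resulting disjoint sets $W$ satisfy (5.1) with $C(R/\rho)^{\varepsilon'}$ in place of $S^\varepsilon$. Since $R/\rho\le S^C$, (5.1) holds when $\varepsilon'$ is small.

Attach each $W$ to the slab found in Step 6. This adds a length at most $CS^{\varepsilon-d}m\log K\le CmS^{-\varepsilon}$.

*Step 8: The last zone.* For $j=J+1$, put $\zeta=\rho=\rho_J$. Apply Lemma A.3 to $g_{J+1}$ with $R=1/\rho$, and intersect the resulting sets with the $\rho$-cubes of $\Omega_{J+1}$. This gives at most $K^C$ sets $E$. Let $k_E$ count the $\rho$-cubes whose images meet $E$.

Since $\mathcal A_w\le Nw^dn_w$, the conclusion of that lemma yields (5.9) with $E^\circ=E$. Proceed as at the end of Step 7, leaving the sets with $k_E=0$ undivided. Here $1/v\le S^C$, so the unit cube serves both as the sheared box and as the parent of the sets $W$.

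*Step 9: Conclusion.* Apply Proposition 5.2 in every zone, and colour the free nodes according to $G(g_j)$. A point lies in at most one such node and in at most one node of Step 5. By (5.3) and Steps 5–8, the zone $\Omega_j$ contributes length at most $Cm\chi_j$ and error at most $Cmv\chi_j$, where
$$\chi_j=K_j^{-c}+\omega_{g_j}(\Omega_j).$$
By (5.4), $\sum\chi_j\le C$. $\square$

**6. Regions crossed by many sheets.**

PROOF OF PROPOSITION 5.2. Put $p=N(1-\beta)$ and $\alpha=1/(10N)$. Choose $\beta'\in(0,\beta)$ with $d(1-\beta')<p$. Choose $\tau>0$ with
$$(2+4p)\gamma\tau+\tau\le N\alpha(\beta-\beta'),\tag{6.1}$$
and put $\varepsilon=\tau/8$. A child of a set $W$ contributes at most $C\log S$ to the length.

*Step 1: Small and large $k_W$.* If $k_W=0$, take the components of $W$ as its children.

If $1\le k_W\le S^{1-\tau}$, apply Lemma A.3 to the $k_W$ polynomial pieces of $g$, with exponent $\varepsilon$ and $R\asymp S^{1-\tau/2}$. The number $L'$ in that lemma may be taken arbitrarily small. So the sets that meet these pieces cover an arbitrarily small part of $W$. The components of the intersections of the other sets with $W$ are free, and we take them as children. Their total number is at most $CmS^{2\varepsilon-d\tau/2}\le CmS^{-2\varepsilon}$.

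By (5.1), the sets with $k_W\ge S^{1+\tau}$ have total measure at most $mvS^{\varepsilon-\gamma\tau}$. We discard them. There remain at most $mS^{\varepsilon+\tau-N}$ sets $W$, of total measure at most $mvS^{2\gamma\tau}$.

*Step 2: Charts.* Up to measure $v$, each remaining $W$ is the disjoint union of the images of at most $C\log^NS$ simple $C^1$ diffeomorphisms $\psi$ defined on $(0,1)^N$. The Jacobian of each is within a factor $2^N$ of the volume $V_\psi$ of its image.

To see this, identify the sheared box with the unit cube and take a cylindrical decomposition of $W$. In a cell $\{x'\in U,\ f(x')<x_N<f'(x')\}$, drop the part where $f'-f<S^{-C'-1}$. Split the rest of $U$ according to the dyadic size of $f'-f$. Treat the pieces in the same way, by induction on the dimension, and extend their charts by linear interpolation between $f$ and $f'$.

For a subset $\sigma$ of the domain of $\psi$, put $V(\sigma)=V_\psi|\sigma|$. Cut the domain into cubes $q$ of side $\rho$, where
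$$1/\rho=\big\lceil S^{-\alpha}\max\big(S,(V_\psi/v)^{1/N}\big)\big\rceil.$$
Then $\rho\le S^{\alpha-1}$ and $V(q)\le S^{1/10}v$. All the charts together contain at most $CmS^{2\gamma\tau-N\alpha}$ cubes.

*Step 3: Hyperplanes.* We use the Yomdin–Gromov lemma [Burguet (2008)]. It states that a simple subset of a unit cube, of dimension at most $d$, is the union of the images of boundedly many simple maps on $(0,1)^d$ whose first and second derivatives are bounded by 1.

Apply it to $\{(t,y):t\in Q,\ g(t)=\psi(y)\}$ for each $\delta$-cube $Q$, after rescaling $Q$. For each chart we obtain at most $Ck_W$ pairs of maps $(t,f)$ on $(0,1)^d$ with $g\circ t=\psi\circ f$. The first two derivatives of $t/\delta$ and $f$ are bounded.

Put $\theta=\rho^{1/4}$. Call $s\in(0,1)^d$ *bad* for $f$ if it is within $\theta$ of the boundary or if the least singular value of $Df(s)$ is below $\theta$. Using cubes of side $\rho/\theta$, as in Step 2 of Section 5, we find that the image of the bad points meets at most $C\theta\rho^{-d}$ cubes $q$. Discard these cubes for every $f$. They form a fraction at most $CS^{1+\tau}\rho^{5/4}\le S^{-1/8}$ of the chart.

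For each other $q$ and each $f$, choose a maximal $(\rho/\theta)$-separated set of points $s_0\in f^{-1}(q)$. List the tangent hyperplanes of $f$ at these points, and let $k_q$ be the total length of the list. The part of $\psi^{-1}(\operatorname{range}g)$ in $q$ lies within $C\rho^{3/2}$ of the listed hyperplanes.

For fixed $f$, the balls of radius $\rho/2$ about the points $s_0$ have bounded overlap as $q$ varies. So the average of $k_q$ over the chart is at most $Ck_W\rho\le CS^{\alpha+\tau}$. Discard the cubes with $k_q>S^{\alpha+4\gamma\tau}$, which form a fraction at most $CS^{-3\gamma\tau}$.

The measure discarded in Steps 2 and 3 is at most $CmvS^{-\tau}$. By (6.1), the remaining cubes of all the charts satisfy
$$\sum_qk_q^p\,(V(q)/v)^{\beta'}\le CmS^{-\tau}.\tag{6.2}$$

*Step 4: Subdivision.* Cut each remaining cube into $N!$ simplices. For a simplex $\sigma\subset q$, let $k_\sigma$ count the listed hyperplanes that meet it. Stop if $k_\sigma=0$ or $V(\sigma)\le v$. Otherwise map $\sigma$ affinely onto the simplex of Lemma A.4. In case (a) of that lemma, call $\sigma$ *rich* and bisect it. If $\sigma$ is not rich, subdivide it as in case (b). Continue with the new simplices.

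On each chart, let $\mu$ be the sum over all pairs $(t,f)$ of the images under $f$ of the measures $(|\det Dt|+\theta\delta^d)\,ds$. Put
$$\omega^*(\sigma)=\mu(\operatorname{int}\sigma)+\nu_g(\psi(\operatorname{int}\sigma)).$$
A simple map $t$ takes each value at only boundedly many points where $Dt$ is invertible. Also $\theta\le S^{-1/5}$. By the area formula and (5.1), the total mass of $\omega^*$ over all the charts is at most $C\chi$.

We claim that
$$k_\sigma^pV(\sigma)^\beta\le C\omega^*(\sigma)\qquad\text{for rich }\sigma.\tag{6.3}$$

Parametrise the surface by each listed hyperplane through
$$y\mapsto f(s(y)),\qquad s(y)=s_0+Df(s_0)^{-1}(y-f(s_0)),\qquad |y-f(s_0)|\le C\rho.$$
Then $|s(y)-s_0|\le C\rho/\theta$. This map differs from the inclusion by at most $C\rho^{3/2}$, and its derivative differs by at most $C\rho^{1/2}$. Since $|\sigma|\ge S^{-1/10}|q|$, both differences are at most $C\rho^{1/2}S^{1/10}$ in the coordinates of Lemma A.4. This bound tends to zero as $S\to\infty$.

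The weight $|\det Dt|+\theta\delta^d$ varies by at most a factor 2 on the range of $s(y)$. For the $i$th hyperplane, let $\mu_i$ be the density at $s_0$ of the weighted measure with respect to area in the new coordinates.

Write $k=k_\sigma$ and $\bar\mu=\mu(\operatorname{int}\sigma)$, and consider the tuples in case (a). Each hyperplane occurring in them contains a disc of radius $\eta/2$ whose image lies in $\operatorname{int}\sigma$. For each $f$, the ranges of the maps $s(y)$ have bounded overlap. So the sum of $\mu_i$ over these hyperplanes is at most $C\bar\mu$. By Markov's inequality, at least $\eta k^N/2$ of the tuples have all their $\mu_i$ at most $C\bar\mu/k$.

For $S$ large, the $N$ surfaces of such a tuple meet at a point of $\operatorname{int}\sigma$, by the inverse function theorem. The determinant of their unit normals there is at least $\eta/2$ in modulus. Differentiating $g\circ t=\psi\circ f$ shows that the maps $Dt$ are invertible at the corresponding points, and that
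$$\mathcal J(t_1,\dots,t_N)\prod_i\mu_i\ge cV(\sigma)^d.$$
The power $d$ appears because the map defining $\mathcal J$ has $d$ blocks with values in $\mathbb R^N$.

Only boundedly many tuples give the same $(t_1,\dots,t_N)$. Hence
$$\nu_g(\psi(\operatorname{int}\sigma))\ge ck^N\big(V(\sigma)^dk^N/\bar\mu^N\big)^\kappa.$$
Since $1+\kappa=\gamma\kappa$ and $1+N\kappa=(\gamma+d)\kappa$, this proves (6.3).

*Step 5: Counting.* Volumes at least halve at each subdivision. So simplices whose values $V(\sigma)$ lie in one interval $(2^iv,2^{i+1}v]$ have disjoint interiors. For $i\ge0$, let $n_i$ be the number of subdivided simplices in this range. Each has $k_\sigma\ge1$.

Trace each of them back to its last rich proper ancestor, or to its initial simplex if there is none. The sum of $k_\sigma^pV(\sigma)^{\beta'}$ does not increase in case (b), and it at most doubles under a bisection. By (6.2) and (6.3),
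$$2^{i\beta'}n_i\le CmS^{-\tau}+C\sum_{\sigma\text{ rich},\,V(\sigma)>2^iv}k_\sigma^p(V(\sigma)/v)^{\beta'}\le CmS^{-\tau}+Cm\chi\sum_{l\ge i}2^{l(\beta'-\beta)}.$$
Thus $n_i\le Cm\chi2^{-i\beta'}$.

Put the sets $\psi(\operatorname{int}\sigma)$ into the tree below $W$. The initial simplices contribute at most $CmS^{-\tau}\log S$ to the length. The others contribute at most $C\sum_i(i+2)n_i\le Cm\chi$. The terminal simplices with $V(\sigma)\le v$ account for a measure at most $Cmv\chi$.

From each other terminal simplex remove the $C\rho^{3/2}$-neighbourhood of its boundary. The image of what remains is free, and we add it as a child. A cube contains at most $CS^{1/10}$ terminal simplices. So the measure removed is at most $CS^{1/10}\rho^{1/2}\le S^{-1/4}$ times the total measure $mvS^{2\gamma\tau}$. This proves the proposition. $\square$

## APPENDIX

The first lemma counts zeros in terms of the Jacobian determinant. Local polynomial approximation for such counts goes back to Yomdin; see Yomdin and Comte (2004). For integer $\gamma\ge2$, Theorem 3.1 of the preprint arXiv:2612.32928 bounds the number of zeros with Jacobian at least $y$ by $Cy^{-2k/\gamma}$ in dimension $k$. The lemma gives $Cy^{-1/(\gamma-1)}$, and our argument needs exactly this exponent.

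LEMMA A.1. *Let $\gamma>1$ and $\kappa=1/(\gamma-1)$. If $F:\mathbb R^k\to\mathbb R^k$ has $C^\gamma$ norm at most 1, then*
$$\sum_{z\in[0,1]^k,\ F(z)=0}|\det DF(z)|^\kappa\le C(k,\gamma).$$

PROOF. Nondegenerate zeros persist under mollification, so we may take $F$ infinitely differentiable. Write $\gamma=\ell+\alpha$ with $\ell$ an integer and $0\le\alpha<1$. Put
$$[F]=\sup_{s\ne t}\|D^\ell F(s)-D^\ell F(t)\|/|s-t|^\alpha,$$
and let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $DF$.

Suppose that $[F]\le1$ and $\|DF\|\le\Lambda$ on $[-1,2]^k$, where $\Lambda\ge3$. We prove by induction on $k$ that
$$\sum_{z\in[0,1]^k,\ F(z)=0}\ \prod_{i=1}^k\min(1,\sigma_i(z)^\kappa)\le C(\log\Lambda)^C.\tag{A.1}$$
The case $k=0$ is trivial. The rescaling $F\mapsto u^{-\gamma}F(t_0+u\,\cdot)$ preserves the bound on $[F]$ and divides each $\sigma_i^\kappa$ by $u$.

*Step 1.* We show that the zeros in a $u$-cube at which $\sigma_i^\kappa\ge u$ meet at most $C(u/u')^{k-i}$ of its $u'$-cubes.

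After a bounded subdivision and a rescaling, we may assume that $u=1$ and $\sigma_i\ge A$, where $A$ is a large constant. Let $P$ be the Taylor polynomial of degree $\ell$, so that $\|D(F-P)\|\le C$. At a zero, choose an $i\times i$ minor of $DP$ of largest modulus, with rows $I$ and columns $J$. Put
$$\Psi(t)=\big(P_I(t)/A,\ t_{J^c}\big).$$
By Cramer's rule, $\|(D\Psi)^{-1}\|\le C$ at this zero.

The set where this inequality holds is simple. It splits into boundedly many simple sets on which $\Psi$ is a homeomorphism. By Kurdyka and Parusiński (2006), a simple set splits into boundedly many parts in each of which any two points are joined by a path of length at most $C$ times their distance. Apply this to the images under $\Psi$. We obtain boundedly many pieces on which $|s-t|\le C|\Psi(s)-\Psi(t)|$, with constants independent of $A$.

For two zeros in one piece, $|P(s)-P(t)|\le C|s-t|$. So $|s-t|\le C|s_{J^c}-t_{J^c}|$ when $A$ is large. The claim follows.

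*Step 2.* We prove (A.1) for the zeros with $\sigma_1\ge1$. Put $r_0=1$, and let $r_{j+1}$ be the largest power of two below $(r_j/\Lambda)^{C'}$, with $C'$ large. For each zero there is $j\le k$ such that no $\sigma_l^\kappa$ lies in $[r_{j+1},r_j)$.

Let $i\ge1$ be the number of indices with $\sigma_l^\kappa\ge r_j$, and put $\rho=r_{j+1}$. For $l\le i$, let $u_l$ be the largest power of two not exceeding $\min(1,\sigma_l^\kappa)$. These data divide the zeros into $C(\log\Lambda)^C$ classes. By repeated use of Step 1, the zeros of one class meet at most
$$C\rho^{i-k}(u_1\cdots u_i)^{-1}\tag{A.2}$$
cubes of side $\rho$.

Fix such a cube and a zero of the class in it. After rotations, $DF$ is diagonal at this zero. Split $t=(t',t'')$ and $F=(F',F'')$ after the first $i$ coordinates. Within distance $C\rho$ of the zero, $DF$ varies by at most $\sigma_i/100$. So there the equation $F'=0$ defines a graph $t'=\varphi(t'')$.

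Put $\tilde F(t'')=F''(\varphi(t''),t'')$. The matrices $B=\partial_{t'}F''(\partial_{t'}F')^{-1}$ and $T=(D\varphi,\mathrm{Id})$ are bounded, and
$$D^\ell\tilde F=(D^\ell F''-B\,D^\ell F')(T,\dots,T)+\text{terms involving lower derivatives}.$$
If $\ell\ge2$, then $B$, $T$ and the lower terms have Lipschitz constants at most $C(\Lambda/r_j)^C$. Hence
$$[\tilde F]\le C+C(\Lambda/r_j)^C\rho^{1-\alpha}\le C.$$
If $\ell=1$, then $D\tilde F$ is the Schur complement in $DF$. Its differential as a function of $DF$ is $E\mapsto(-B,\mathrm{Id})ET$, which is bounded. So again $[\tilde F]\le C$.

Block elimination gives $\sigma_{i+l}(DF)\le C\sigma_l(D\tilde F)$. The zeros of the class have $\sigma_{i+1}^\kappa<\rho$ if $i<k$. The induction hypothesis for the rescaled $\tilde F$ therefore bounds the sum of $\prod_{l>i}\sigma_l^\kappa$ over these zeros in the cube by $C\rho^{k-i}(\log\Lambda)^C$. Together with (A.2), this completes Step 2.

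*Step 3.* For a $u$-cube $Q\subset[0,1]^k$, put $\Lambda_Q=u^{1-\gamma}\sup_{3Q}\|DF\|$. Let $\mathscr Q$ be the family of dyadic cubes that contain a zero and have $\Lambda_Q\ge A$, where $A$ is a large constant.

Assign each zero with $0<\sigma_1<1$ to the largest dyadic cube containing it for which $Au^{\gamma-1}\le\sigma_1$. This cube belongs to $\mathscr Q$. By Step 2 and rescaling, the zeros assigned to $Q$ contribute at most $C|Q|(\log\Lambda_Q)^C$ to (A.1).

On $Q\in\mathscr Q$, the rescaled $F$ is within $C$ of a polynomial whose maximum is at least $c\Lambda_Q$. So $Q$ has a dyadic subcube of comparable size without zeros. This subcube contains no member of $\mathscr Q$. Hence these subcubes have bounded overlap, and $\sum_{\mathscr Q}|Q|\le C$.

Now let $y\ge C\Lambda^2$, and let $r\asymp y^{1/(2\gamma)}$ be a power of two. If $Q\in\mathscr Q$ has $\Lambda_Q\ge y$, then its ancestor $Q'$ of $r$ times its side exists and has $\Lambda_{Q'}\ge y^{1/2}$. So $Q'\in\mathscr Q$.

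On a subcube of $Q'$ of the size of $Q$ that contains a zero, the Taylor polynomial of $Q'$ is at most $C(y^{-1/2}+1/r)$ times its maximum. By (F4), these subcubes fill a fraction at most $Cy^{-c}$ of $Q'$. Therefore
$$\sum_{Q\in\mathscr Q,\ \Lambda_Q\ge y}|Q|\le Cy^{-c}.$$
It follows that $\sum_{\mathscr Q}|Q|(\log\Lambda_Q)^C\le C(\log\Lambda)^C$, which proves (A.1). $\square$

For the next two lemmas, an *$s$-piece* of a map on $[0,1]^d$ is the image of one of the $s^d$ closed subcubes of side $1/s$. A *voxel* is a half-open cube of the grid with mesh $w$, and $n_w(E)$ counts the voxels that meet $E$. For $I\subset\{1,\dots,N\}$, let $\pi_I$ be the coordinate projection. Put
$$\mathcal A_w(E)=w^d\sum_{|I|=d}n_w(\pi_IE).$$

LEMMA A.2. *Given $\ell$ and $\varepsilon>0$, there are arbitrarily large powers of two $s$, and for each a number $b$, with the following property. Take $w>0$ and $k$ polynomial maps $[0,1]^d\to\mathbb R^N$ of degree at most $\ell$. Then $\mathbb R^N$ splits into at most $b$ sets $A$, each $b$-simple and labelled full or thin. If $k_A$ counts the $s$-pieces within distance $w$ of $A$, then:*

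(a) $\sum k_A\le s^{d+\varepsilon}k$.

(b) *A full set has $k_A\le s^{\varepsilon-1}k$. A voxel meets at most one full set, and a row of voxels parallel to an axis meets at most $s^{1+\varepsilon}$ full sets.*

(c) *For every bounded set $E$,*
$$\sum_{A\text{ thin}}k_A^\gamma\,n_w(A\cap E)\le s^\varepsilon k^\gamma\sum_{|I|\le d}s^{\gamma(d-|I|)}n_w(\pi_IE).$$

PROOF. We use Theorem 0.3 of Guth (2015). For a finite family of $f$-dimensional varieties of bounded complexity in $\mathbb R^j$, it gives a nonzero polynomial of degree at most $r$ such that each component of the complement of its zero set meets at most a fraction $Cr^{f-j}$ of the family.

Let $r$ be a power of two and $s=r^D$. In this proof $C$ does not depend on $r$ or $D$. For $0\le f\le d$, consider the images under the given maps of the $f$-dimensional planes of the grid with mesh $1/s$. There are at most $Cks^{d-f}$ of them. Each coordinate projection of such an image lies in a variety of dimension at most $f$ and bounded complexity.

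We build a tree of depth $D$ whose nodes are open sets $O$ with index sets $J$. The root is $\mathbb R^N$ with $J=\{1,\dots,N\}$. At a node, and for every $J'\subset J$, apply Guth's theorem in $\mathbb R^{J'}$ to the projections of the images that meet $O$, separately for each $f$. Multiply the polynomials. The children with index set $J'$ are the sets $O\cap\pi_{J'}^{-1}U$, where $U$ runs over the components of the complement of the zero set. For $J'=\varnothing$ the only child is $O$.

Give a leaf $O$ the weight $\varpi(O)=\prod r^{-|J|}$, the product being taken over the $D$ steps of its path. By (F2), $\sum\varpi(O)\le C^D$. A point lies in at most $2^{ND}$ leaves. For each $f$, a leaf meets at most $C^Dks^d\varpi(O)$ of the images.

Suppose that an $s$-piece meets $O$. Take a face of its subcube, of least dimension, that meets the preimage of $O$. This face contains a whole component of the preimage of $O$ in its plane. By (F2), a plane has at most $C(Dr)^d$ such components. So the number of $s$-pieces meeting $O$ is at most
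$$\bar k(O)=C^D(Dr)^dks^d\varpi(O).$$

Assign each point $x$ to a leaf of least weight among those containing $x+[-w,w]^N$, breaking ties in a fixed order. This defines the sets $A$, and $k_A\le\bar k(O)$ for the corresponding leaf. Call $A$ full if that leaf has index set $\{1,\dots,N\}$.

The full leaves are disjoint and have the least possible weight, $s^{-N}$. A line meets at most $C^Ds$ of them. A voxel that meets $A$ lies in the corresponding leaf. This gives (a) and (b), with $C^D(Dr)^d$ in place of $s^\varepsilon$.

For (c), enlarge each voxel $z$ by $2w$ on all sides, and shift it by a fixed generic vector of length less than $w$. Call the resulting closed cube $z^*$. No vertex of a projection of any $z^*$ lies on one of the zero sets.

We find a leaf $O(z)\supset z^*$ by descending from the root. At a node with index set $J$, start with $J'=J$. If $\pi_{J'}z^*$ misses the zero set belonging to $J'$, go to the child that contains $z^*$. Otherwise take a face of $\pi_{J'}z^*$, of least dimension, that meets the zero set. Remove the directions of this face from $J'$, and try again.

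Such a face contains a whole component of the zero set in its plane. By (F2), once the retained coordinates of $z$ are given, the removed ones have at most $Cr^N$ possible values. There are at most $N$ removals along the path. So if $O(z)$ has index set $I$, then $O(z)$ and $\pi_Iz$ determine $z$ up to $Cr^{N^2}$ choices.

The voxels with given $\pi_Iz$ have their centres on a plane of dimension $N-|I|$. By (F2), a node has at most $Cr^{|J'|-|I|}$ children with index set $J'\supset I$ that meet this plane. So the leaves with index set $I$ that meet it have total weight at most $C^Ds^{-|I|}$. Summing over the voxels with given $I$ and $\pi_Iz$, and using $\gamma\ge1$, we get
$$\sum\bar k(O(z))^\gamma\le\big(C^D(Dr)^dr^{N^2}ks^{d-|I|}\big)^\gamma.$$

If a thin set $A$ meets $z$, then $O(z)$ is not full and $k_A\le\bar k(O(z))$. At most $2^{ND}$ sets meet $z$. Choosing first $r$ and then $D$ large, we obtain (a)–(c). $\square$

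LEMMA A.3. *Given $\ell$ and $\varepsilon\in(0,1)$, there are $b$ and $C$ with the following property. Take $L'>0$ and $k\ge1$ maps $[0,1]^d\to\mathbb R^N$. Assume that on every $u$-cube each map is within $L'u^\gamma$ of a polynomial map of degree at most $\ell$. Let $R\ge Ck^{1+\varepsilon}$ be a power of two, and put $w=L'R^{-\gamma}$.*

*Then $\mathbb R^N$ splits into $b$-simple sets $W$ such that, if $k_W$ counts the $R$-pieces meeting $W$,*
$$\sum(1+k_W)\le CkR^{d+\varepsilon},\qquad \sum k_W^\gamma\,w^dn_w(W\cap E)\le CR^\varepsilon k^\gamma\mathcal A_{L'}(E)$$
*for every bounded $E$. In particular, $\sum k_W^\gamma|W\cap E|\le CR^\varepsilon wk^\gamma\mathcal A_{L'}(E)$.*

PROOF. Use Lemma A.2 with a much smaller exponent $\varepsilon_1$ and a large $s$. Put $w_l=L's^{-l\gamma}$, and let $l_0$ be the largest integer with $s^{l_0}\le R$.

At level $l$ we have cells $U$, each with $k_U$ *active* cubes of side $s^{-l}$. We start from $\mathbb R^N$ and the $k$ unit cubes. If $k_U>0$ and $l<l_0$, apply Lemma A.2 with $w=w_l$ to the approximating polynomials on the active cubes. The children of $U$ are the sets $U\cap A$, and their active cubes are those counted in $k_A$. If an $R$-piece meets a cell, then its ancestor at the level of that cell is active there.

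By (a), the sum of $k_U$ at level $l$ is at most $ks^{l(d+\varepsilon_1)}$. Each terminal cell is an intersection of at most $l_0$ sets of bounded complexity. By (F1) it splits into $C(\log R)^C$ sets $W$. This gives the first inequality.

At level $l$ put
$$x_l=\sum_Uk_U^\gamma\,\mathcal A_{w_{l-1}}(U\cap E),\qquad y_l={\sum_U}'\,k_U^\gamma\,w_{l-1}^dn_{w_{l-1}}(U\cap E).$$
The second sum is over the cells with at least one thin set in their history. Then $x_0\le Ck^\gamma\mathcal A_{L'}(E)$ and $y_0=0$.

In dimension $i$ we have $n_{w_l}\le3^is^{i\gamma}n_{w_{l-1}}$. By (c), the thin children contribute at most $C's^{\varepsilon_1}x_l$ to each of $x_{l+1}$ and $y_{l+1}$. By (b), the full children contribute at most $C's^{(1+\gamma)\varepsilon_1}x_l$ to $x_{l+1}$ and at most $C's^{\gamma\varepsilon_1}y_l$ to $y_{l+1}$. Here $C'$ does not depend on $s$. Hence
$$y_{l_0}\le CR^{\varepsilon/2}k^\gamma\mathcal A_{L'}(E).$$
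A cell at level $l_0$ with only full sets in its history has $k_U\le ks^{l_0(\varepsilon_1-1)}<1$, so it contributes nothing. Since $w\asymp w_{l_0-1}$, the second inequality follows. $\square$

The last lemma is a variant of the sparse cuttings of Chazelle (1993), in which only well-conditioned vertices are counted.

LEMMA A.4. *Let $0<\beta'<1$ and $p>d(1-\beta')$, and fix a simplex $\Delta\subset\mathbb R^N$ of volume 1. There is $\eta>0$ such that every list of $k\ge1$ hyperplanes meeting $\Delta$ satisfies one of the following.*

(a) *At least $\eta k^N$ of the $N$-tuples have unit normals with determinant above $\eta$ in modulus, and meet at a point of $\Delta$ at distance above $\eta$ from its boundary.*

(b) *$\Delta$ can be cut into at most $1/\eta$ simplices $\sigma$ of volume at most $1/2$ such that $\sum k_\sigma^p|\sigma|^{\beta'}\le k^p$. Here $k_\sigma$ counts the hyperplanes meeting $\sigma$.*

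PROOF. Suppose that the lemma fails for a sequence of lists with $\eta\to0$. We may assume that their empirical distributions converge weakly to a law $\Pi$. The conditions in (a) are open. So, almost surely, $N$ independent hyperplanes with law $\Pi$ do not meet transversally in the interior of $\Delta$.

By the net theorem of Haussler and Welzl (1987), for large $r$ a sample of size $r'\le Cr\log r$ from $\Pi$ has the following property with positive probability: every closed simplex missed by the sample is met with $\Pi$-probability at most $1/r$. Fix such a sample without transversal interior intersections.

Replace each sampled hyperplane by two parallel ones, one on each side, and move the facets of $\Delta$ inwards, all by small generic distances. The arrangement in the smaller simplex has no degenerate intersections, and all its vertices lie on the facets. So it has at most $Cr'^d$ vertices. Barycentric subdivision, a triangulation of the outer shell and one bisection cut $\Delta$ into at most $Cr'^d$ simplices of volume at most $1/2$.

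The simplices in the shell or between paired hyperplanes have arbitrarily small total volume. The others miss the sample. Let $\Pi(\sigma)$ be the probability of meeting $\sigma$. By Hölder's inequality, for large $r$ and small distances,
$$\sum\Pi(\sigma)^p|\sigma|^{\beta'}\le r^{-p}(Cr'^d)^{1-\beta'}+\tfrac14<1.$$
Meeting a closed simplex is a closed condition. So (b) holds for all lists far enough along the sequence, which is a contradiction. $\square$

## REFERENCES

AGARWAL, P. K., MATOUŠEK, J. and SHARIR, M. (2013). On range searching with semialgebraic sets. II. *SIAM J. Comput.* **42** 2039–2062.

BARRON, A. R., COHEN, A., DAHMEN, W. and DEVORE, R. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.* **36** 64–94.

BASU, S., POLLACK, R. and ROY, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin.

BINEV, P., COHEN, A., DAHMEN, W. and DEVORE, R. (2014). Classification algorithms using adaptive partitioning. *Ann. Statist.* **42** 2141–2163.

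BRUDNYI, YU. A. and GANZBURG, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* **7** 345–356.

BURGUET, D. (2008). A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.* **168** 291–316.

CAI, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

CHAZELLE, B. (1993). Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* **9** 145–158.

CHAZELLE, B., EDELSBRUNNER, H., GUIBAS, L. J. and SHARIR, M. (1991). A singly exponential stratification scheme for real semi-algebraic varieties and its applications. *Theoret. Comput. Sci.* **84** 77–105.

COHEN, A., DAHMEN, W., DAUBECHIES, I. and DEVORE, R. (2001). Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* **11** 192–226.

DONOHO, D. L. (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* **27** 859–897.

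DUDLEY, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

*Growth rate of $\chi$-hyperbolic periodic points of $C^\infty$ maps in arbitrary dimensions* (2026). Preprint, arXiv:2612.32928.

GUTH, L. (2015). Polynomial partitioning for a set of varieties. *Math. Proc. Cambridge Philos. Soc.* **159** 459–469.

HAUSSLER, D. and WELZL, E. (1987). $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* **2** 127–151.

KIM, K. and OHN, I. (2026). Rate-optimal neural boundary detection from unlabeled noisy images. Preprint, arXiv:2606.00715.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction. Lecture Notes in Statist.* **82**. Springer, New York.

KURDYKA, K. and PARUSIŃSKI, A. (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* **43** 137–177.

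MAMMEN, E. and TSYBAKOV, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* **23** 502–524.

SCOTT, C. and NOWAK, R. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory* **52** 1335–1353.

YOMDIN, Y. and COMTE, G. (2004). *Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math.* **1834**. Springer, Berlin.
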